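# On the Capacity of Gaussian Phase-Noise Channels: Bounds for Every Spectrum and the Capacity-Achieving Distribution for Wiener Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The discrete-time additive white Gaussian noise (AWGN) channel with Gaussian phase noise is studied under an average-power constraint, at an arbitrary signal-to-noise ratio (SNR). For Wiener phase noise of any innovation variance $\sigma^2>0$, exactly one stationary input is shown to achieve capacity. It is circularly symmetric, its amplitudes are neither independent nor block-independent, and each amplitude has a discrete distribution given all the others. The last property carries the discreteness theorem of Katz and Shamai over to a channel with infinite memory. For any Gaussian phase noise with stationary increments and spectral density $S$, upper and lower capacity bounds are derived that differ by at most $\frac12\int\log(1+2S)$ nats at every SNR. They determine the capacity pre-log for every such spectrum. For Wiener noise, the lower bound reduces to a one-dimensional variational formula that is within $6\sigma^2(1+1/\mathsf{SNR})$ nats of capacity. This is less than $0.01$ bit when $\sigma^2\le10^{-3}$ and the SNR is at least $10$ dB.

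## I. Introduction

Oscillator phase noise limits the throughput of links that use dense constellations or high carrier frequencies. Two questions arise for such a link: what its capacity is at a given SNR, and which input attains it.

For memoryless noncoherent and partially coherent channels, Katz and Shamai [1] proved that the optimal amplitude is discrete, in the tradition of Smith [2]. Nuriyev and Anastasopoulos [3] obtained a similar result for a phase that is constant over independent blocks. For phase noise with memory and finite entropy rate, Lapidoth [4] found the high-SNR asymptote of the capacity. At finite SNR, the information rate of a given input can be bounded by simulation [5].

Khanzadi, Krishnan, Söder, and Eriksson [6] studied the Wiener phase-noise channel at finite SNR. They derived an upper bound by duality. By functional optimization of a high-SNR approximation, they also found block-independent input densities whose simulated rates are close to that bound. On this basis they described the optimal input as circularly symmetric and non-Gaussian, with amplitudes correlated over time. Later, Barletta and Rini determined the capacity for all parameters to within a constant, which is 6.65 bits in [7] and is restated as 7.36 bits in [8].

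To our knowledge, neither the uniqueness nor the exact structure of the optimal input process has been established for this channel. We also know of no capacity characterization that covers every SNR for colored phase noise, such as flicker noise or the noise of a phase-locked oscillator.

### Contributions

For Wiener phase noise, at every SNR and every positive innovation variance, we prove that the stationary capacity-achieving input exists and is unique (Theorem 5). We show that it is circularly symmetric and has dependent amplitudes, as suggested in [6]. We further show that each amplitude is discrete given the others, and that no block-independent input achieves capacity. The densities of [6] are therefore never exactly optimal.

For Gaussian phase noise with stationary increments and an arbitrary spectral density, we give capacity bounds whose gap does not depend on the SNR and vanishes with the phase noise (Theorem 2). For Wiener noise, we reduce the gap to $6\sigma^2(1+1/\mathsf{SNR})$ (Theorem 4).

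Several ingredients are borrowed. The input in our lower bound follows the functional-optimization idea of [6], with a full determinant in place of a single innovation variance. The upper bounds use duality [9]. The combination of the I-MMSE relation with a Bayesian Cramér–Rao bound was applied to phase noise in [8]. The uniqueness proof adapts Landau's argument against phase coexistence in one dimension [10].

### Organization of the Paper

Section II gives the system model. Section III compares the mutual information with that of a linear model, and Section IV derives the capacity bounds. Section V treats the capacity-achieving distribution. Section VI evaluates the gaps, and Section VII concludes. Two longer proofs are in the appendices.

### Notation

Logarithms are natural and $j=\sqrt{-1}$. Boldface letters denote vectors of length $n$, $\mathbf 1$ is the all-ones vector, and $|\mathbf y|^2$ is the vector with entries $|y_k|^2$. Relative entropy is written $\mathcal D(\cdot\|\cdot)$. Densities on the circle are taken relative to the uniform distribution.

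## II. System Model

### A. The Channel

The input-output relation is
$$
y_k=x_ke^{j\phi_k}+w_k,\qquad \phi_k=\phi_{k-1}+\Delta_k. \tag{1}
$$
Here the $w_k$ are independent and identically distributed (iid) $\mathcal{CN}(0,1)$, and $\phi_0$ is uniform on $[0,2\pi)$. The process $\{\Delta_k\}$ is zero-mean, stationary and Gaussian, with spectral density $S_\Delta$ on $[-\frac12,\frac12]$. The input, $\{w_k\}$, $\phi_0$ and $\{\Delta_k\}$ are independent. The *phase-noise spectrum* is $S(f)=S_\Delta(f)/(4\sin^2\pi f)$, and we put
$$
\Lambda(P)=\frac12\int_{-1/2}^{1/2}\log\big(1+2PS(f)\big)\,df<\infty. \tag{2}
$$
*Wiener* phase noise is the case of iid $\Delta_k\sim\mathcal N(0,\sigma^2)$ with $\sigma^2>0$.

We write $x_k=R_ke^{j\Theta_k}$ and $s_k=R_k^2$. An input is *circularly symmetric* if the $\Theta_k$ are iid uniform and independent of the amplitudes. In that case $\mathbf y$ has the distribution of $\mathbf x+\mathbf w$.

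### B. Definition of Capacity

With $P=\mathsf{SNR}>0$, the capacity is
$$
C(P)=\lim_{n\to\infty}\frac1n\sup_{\mathbb E\|\mathbf x\|^2\le nP}I(\mathbf x;\mathbf y). \tag{3}
$$
The process $\{e^{j\phi_k}\}$ is stationary, and mutual information is superadditive over independent input blocks. Hence the limit exists and equals the supremum over $n$. The function $C$ is concave and satisfies $C(P)\le\log(1+P)$.

An input process is *$M$-stationary* if its law is invariant under a shift by $M$ symbols. It is *capacity-achieving* if its average power is at most $P$ and its information rate is $C(P)$.

## III. Mutual Information

Let $\psi_k=\phi_k-\phi_0$, and let $\Sigma$ be the covariance matrix of $\boldsymbol\psi$. Revealing $\phi_0$ to the receiver increases $I(\mathbf x;\mathbf y)$ by at most $I(\phi_0;\mathbf y|\mathbf x,\boldsymbol\psi)\le\log(1+nP)$, which does not affect (3). In Sections III and IV and in Appendix A, we therefore set $\phi_0=0$. Then
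$$
I(\mathbf x;\mathbf y)=h(\mathbf y)-n\log\pi e-\mathbb E\,J(\mathbf s), \tag{4}
$$
where $J(\mathbf s)=I(\boldsymbol\psi;\mathbf y)$ is computed for a fixed input with energies $\mathbf s$.

We compare $J$ with the information about $\boldsymbol\psi$ in the linear observations $\sqrt{2s_k}\,\psi_k+\mathcal N(0,1)$. That information is
$$
\begin{aligned}
F(\mathbf s)&=\tfrac12\log\det\big(I+2\Sigma\operatorname{diag}\mathbf s\big)\\
&=-\log\mathbb E\,e^{-\sum_ks_k\psi_k^2}=\sum_k\tfrac12\log\big(1+2s_kp_k(\mathbf s)\big),
\end{aligned}\tag{5}
$$
where $p_k(\mathbf s)$ is the variance of $\psi_k$ given the first $k-1$ linear observations. The function $F$ is concave, and $p_k$ is nonincreasing in each $s_i$.

*Lemma 1:* For every $\mathbf s\in[0,\infty)^n$,
$$
F(\mathbf s+\mathbf 1)-F(\mathbf 1)\le J(\mathbf s)\le F(\mathbf s). \tag{6}
$$
For Wiener phase noise, also $J(\mathbf s)\ge F(\mathbf s)-n\sigma^2/2$.

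*Proof:* Write $\boldsymbol\psi=\Sigma^{1/2}\boldsymbol\zeta$ with $\boldsymbol\zeta$ standard Gaussian. The score $\nabla_{\boldsymbol\zeta}\log p(\boldsymbol\zeta,\mathbf y)$ has covariance
$$
\mathcal F=I+2\Sigma^{1/2}(\operatorname{diag}\mathbf s)\Sigma^{1/2}.
$$
Efroimovich's inequality [11] (see also [12, Remark 1]) states that $h(\boldsymbol\zeta|\mathbf y)\ge\frac12\log\det(2\pi e\mathcal F^{-1})$. This gives $J\le F$.

For the lower bounds, fix $k$. Let $\hat u=\mathbb E[e^{j\psi_k}|\mathbf y]$, and let $\varepsilon=1-\mathbb E|\hat u|^2$ be its mean-square error. Let $\mathbf a$ be the $k$th column of $\Sigma^{1/2}$. Then $m=\mathbf a^{\mathsf T}\mathcal F^{-1}\mathbf a$ is the posterior variance of $\psi_k$ in the linear model.

The variable $\xi=\mathbf a^{\mathsf T}\mathcal F^{-1}\nabla_{\boldsymbol\zeta}\log p$ has variance $m$. Put $\chi=\operatorname{Im}\big((e^{j\psi_k}-\hat u)\hat u^*\big)$. Integration by parts in $\boldsymbol\zeta$ gives
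$$
-\mathbb E[\chi\xi]=m\,\mathbb E\operatorname{Re}(e^{j\psi_k}\hat u^*)=m(1-\varepsilon).
$$
Moreover, $\mathbb E\chi^2\le\mathbb E[|\hat u|^2(1-|\hat u|^2)]\le\varepsilon(1-\varepsilon)$ by Jensen's inequality. The Cauchy–Schwarz inequality now yields $\varepsilon\ge m/(1+m)$.

Apply this with the energies $(s_1,\dots,s_{k-1},\tau,0,\dots,0)$, for which $m=p_k/(1+2\tau p_k)$. By the I-MMSE relation [13], $\varepsilon$ is the derivative of $I(\psi_k;y_k|y_1^{k-1})$ with respect to $\tau$. Integrating over $\tau\in[0,s_k]$ and summing over $k$, we obtain
$$
J(\mathbf s)\ge\sum_k\tfrac12\log\Big(1+\frac{2s_kp_k}{1+p_k}\Big). \tag{7}
$$

Let $p_k'=p_k(\mathbf s+\mathbf 1)\le\min\{p_k(\mathbf s),p_k(\mathbf 1)\}$. By (5) and (7),
$$
F(\mathbf s+\mathbf 1)=\sum_k\tfrac12\log(1+2p_k')+\sum_k\tfrac12\log\Big(1+\frac{2s_kp_k'}{1+2p_k'}\Big)\le F(\mathbf 1)+J(\mathbf s).
$$

Finally, $F(\mathbf s)$ exceeds the right-hand side of (7) by $\sum_k\frac12\log\frac{1+p_k}{1+m_k}$, where $m_k=p_k/(1+2s_kp_k)$. For Wiener noise, $p_k=m_{k-1}+\sigma^2$ with $m_0=0$. Thus $1+p_k\le(1+\sigma^2)(1+m_{k-1})$, and the sum telescopes to at most $\frac n2\log(1+\sigma^2)$. ∎

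## IV. Capacity Bounds

Define
$$
Z_n(b,P)=\mathbb E\prod_{k=1}^n\frac1{b+P\psi_k^2},\qquad
\Phi_n(P)=\max_{b>0}\Big\{1-b-\frac1n\log Z_n(b,P)\Big\}, \tag{8}
$$
and let $\Phi(P)=\liminf_n\Phi_n(P)$. The expression in braces is concave in $b$. It tends to $-\infty$ as $b\to\infty$ by Jensen's inequality, and as $b\to0$ because $\mathbb E\|\boldsymbol\zeta\|^{-2n}=\infty$. The maximum is therefore attained. Also, $\Phi_n$ is nondecreasing in $P$.

By (5), the function
$$
f_{b,P}(\mathbf x)=\frac{e^{-b\|\mathbf x\|^2/P}}{(\pi P)^nZ_n(b,P)\sqrt{\det(I+2\Sigma\operatorname{diag}|\mathbf x|^2)}} \tag{9}
$$
is a circularly symmetric probability density on $\mathbb C^n$. We use it in both bounds.

### A. Lower Bound

Let the input have density $f_{b,P}$, with $b$ the maximizer in (8). The first-order condition for $b$ says that $\mathbb E\|\mathbf x\|^2=nP$. Hence
$$
h(\mathbf x)-\mathbb EF(\mathbf s)=n\log(\pi eP)-n\Phi_n(P).
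$$
Since $e^{h(\mathbf x)/n}\le\pi eP$, the entropy-power inequality [14] gives
$$
e^{h(\mathbf y)/n}\ge e^{h(\mathbf x)/n}+\pi e\ge(1+1/P)\,e^{h(\mathbf x)/n}.
$$
Substituting in (4) and using $J\le F$, we obtain
$$
\tfrac1nI(\mathbf x;\mathbf y)\ge\log(1+P)-\Phi_n(P). \tag{10}
$$

### B. Upper Bound

For any admissible input and any $b>0$, we have $h(\mathbf y)\le-\mathbb E\log f_{b,1+P}(\mathbf y)$. Concavity of $F$ and Lemma 1 give
$$
\mathbb E\big[F(|\mathbf y|^2)\,\big|\,\mathbf x\big]\le F(\mathbf s+\mathbf 1)\le J(\mathbf s)+F(\mathbf 1).
$$
The term $J$ cancels in (4). Optimizing over $b$, we obtain
$$
\tfrac1nI(\mathbf x;\mathbf y)\le\log(1+P)-\Phi_n(1+P)+\tfrac1nF(\mathbf 1). \tag{11}
$$

To evaluate the last term, we take differences as in [6]. Let $D\boldsymbol\psi=\boldsymbol\Delta$, so that $\det D=1$ and
$$
\det(I+2P\Sigma)=\det(DD^{\mathsf T}+2P\operatorname{cov}\boldsymbol\Delta).
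$$
Adding one to the $(1,1)$ entry turns the last matrix into the Toeplitz matrix with symbol $4\sin^2\pi f+2PS_\Delta$. This multiplies the determinant by a factor between $1$ and $1+n$. Szegő's theorem and $\int\log(4\sin^2\pi f)\,df=0$ then give $F(P\mathbf 1)/n\to\Lambda(P)$. Together with (10) and (11), this proves the following theorem.

*Theorem 2:* For the channel (1), with any spectral density $S_\Delta$ and any $P>0$,
$$
0\le C(P)-\big[\log(1+P)-\Phi(P)\big]\le\Lambda(1). \tag{12}
$$

At the price of one more bit, $\Phi$ can be replaced by a closed form.

*Corollary 3:* Under the same assumptions,
$$
0\le C(P)-\big[\log(1+P)-\Lambda(P)\big]\le\Lambda(1)+\log2.
$$
In particular, $C(P)/\log P\to1-\frac12\operatorname{Leb}\{f:S(f)>0\}$ as $P\to\infty$.

*Proof:* Let the $s_k$ be iid exponential with mean $P$. By (5),
$$
Z_n(b,P)=\mathbb E\exp\Big(-F(\mathbf s)+(1-b)\sum_ks_k/P\Big).
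$$
Jensen's inequality and concavity of $F$ give $n\Phi_n(P)\le F(P\mathbf 1)$.

The determinant in (5) is affine in each $s_k$, with nonnegative coefficients. Hence $F(\mathbf s)\ge F(P\mathbf 1)-\sum_k\frac12\log^+(P/s_k)$. Since
$$
\mathbb E\max\{1,\sqrt{P/s_k}\}=e^{-1}+\sqrt\pi\operatorname{erf}(1)<2,
$$
the choice $b=1$ gives $n\Phi_n(P)\ge F(P\mathbf 1)-n\log2$. The bounds now follow from (12), and the pre-log follows from (2) by dominated convergence. ∎

The corollary includes band-limited phase noise, whose entropy rate is $-\infty$ and to which the high-SNR formula of [4] does not apply.

### C. Wiener Phase Noise

For Wiener noise, (9) is a hidden Markov law. Given an auxiliary Markov chain $\{z_k\}$, the symbols are independent $\mathcal{CN}(0,P/(b+Pz_k^2))$. The penalty $\Phi$ then has a single-letter form. Define
$$
\Phi_{\rm W}(\gamma)=\min_{\varphi\in H^1(\mathbb R),\ \|\varphi\|_2=1}\Big\{\gamma\int|\varphi'|^2d\xi-\log\int e^{-\xi^2/2}|\varphi|^2d\xi\Big\}. \tag{13}
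$$

*Theorem 4:* For Wiener phase noise and all $\sigma^2,P>0$, we have $\Phi_n(P)\to\Phi_{\rm W}(\sigma^2P)$, and
$$
0\le C(P)-\big[\log(1+P)-\Phi_{\rm W}(\sigma^2P)\big]\le6\sigma^2\Big(1+\frac1P\Big). \tag{14}
$$
Moreover, $\Phi_{\rm W}(\gamma)=\sqrt{\gamma/2}+O(\gamma)$ as $\gamma\to0$, and $\Phi_{\rm W}(\gamma)=\frac12\log(e\gamma/\pi)+o(1)$ as $\gamma\to\infty$.

*Proof:* See Appendix A. ∎

At any fixed SNR, the capacity is thus $\log(1+P)-\sigma\sqrt{P/2}+O(\sigma^2)$ as $\sigma\to0$. For large $\sigma^2P$, the formula agrees with the high-SNR expression used in [6].

## V. The Capacity-Achieving Distribution

In this section the phase noise is Wiener, and $\phi_0$ is again uniform and unknown. Equation (4) holds with $J(\mathbf s)$ replaced by $\tilde J(\mathbf R)$, where $\tilde J(\mathbf r)=I(\boldsymbol\phi;\mathbf y)$ for the fixed input $\mathbf x=\mathbf r\in\mathbb R^n$.

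*Theorem 5:* For Wiener phase noise and all $\sigma^2,P>0$, the following hold.

(a) There is a stationary capacity-achieving input law $\mu^\star$. It is circularly symmetric and ergodic. For every $M\ge1$, it is the only $M$-stationary capacity-achieving law.

(b) Under $\mu^\star$, for almost every value of $(R_k)_{k\ne0}$, the conditional law of $R_0$ is carried by a countable set with no accumulation point in $(0,\infty)$.

(c) Under $\mu^\star$, the amplitudes do not form independent blocks of length $M$, for any $M\ge1$.

The set in (b) may depend on the other amplitudes. The rest of this section proves the theorem.

### A. Boundary Terms

Let $g$ be the density of $\Delta_k$ modulo $2\pi$. It is even and smooth, and $1/\kappa\le g\le\kappa$ for some $\kappa$. Put $B=\log\kappa$. For adjacent time intervals $A$ and $A'$, expanding both entropies gives
$$
\begin{aligned}
&I(x_{A\cup A'};y_{A\cup A'})-I(x_A;y_A)-I(x_{A'};y_{A'})\\
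&\qquad=I(y_A;y_{A'}|x_{A\cup A'})-I(y_A;y_{A'})\le B.
\end{aligned}\tag{15}
$$
The inequality follows from data processing and $I(e^{j\phi_k};e^{j\phi_{k+1}})\le B$.

Let $\beta$ be a supergradient of $C$ at $P$. Then $\beta>0$ because $C$ is unbounded by Corollary 3, and $\beta\le C(P)/P<1$. Define
$$
L_n(\mu)=I(\mathbf x;\mathbf y)-\beta\,\mathbb E\|\mathbf x\|^2,\qquad\ell^\star=C(P)-\beta P\ge0.
$$
Since the limit in (3) is a supremum over $n$, every finite-power input satisfies
$$
L_n(\mu)\le n\ell^\star. \tag{16}
$$

For an $M$-stationary input, (15) makes $L_n+B$ subadditive along multiples of $M$. Its rate $\ell(\mu)=\lim L_n/n$ is therefore $\inf(L_n+B)/n$. Call $\mu$ *maximal* if $\ell(\mu)=\ell^\star$, or equivalently if
$$
L_n(\mu)\ge n\ell^\star-B\quad\text{for all multiples $n$ of $M$}. \tag{17}
$$
Every capacity-achieving input is maximal. We also need three elementary facts.

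- If $L_n(\mu)\ge0$ or $\ell(\mu)\ge0$, the average power is at most the positive root $P_\beta$ of $\log(1+t)=\beta t$.
- On laws with bounded second moment, $I(\mathbf x;\mathbf y)$ and $L_n$ are weakly upper semicontinuous. Indeed, $h(\mathbf y)=\text{const}+\mathbb E\|\mathbf y\|-\mathcal D(P_{\mathbf y}\|q)$ with $q\propto e^{-\|\mathbf y\|}$, while $\tilde J$ and $\|\mathbf x\|^2$ are continuous and nonnegative.
- If the input law is $\mu_i$ for a random index $i$, the mixture has
$$
L_n=\mathbb E\,L_n(\mu_i)+I(i;\mathbf y). \tag{18}
$$
In particular, $\ell$ is affine.

### B. Existence and Uniqueness

Take a block input of power at most $P$ and rate at least $C(P)-\delta$. Repeat it independently and apply a uniform random shift. The result is stationary and has rate at least $C(P)-\delta$. By (15), it satisfies $I(\mathbf x;\mathbf y)\ge n(C(P)-\delta)-B$ for all $n$. Any weak limit point as $\delta\to0$ is capacity-achieving, by semicontinuity. Randomizing its phases preserves $h(\mathbf y|\mathbf x)$ and does not decrease $h(\mathbf y)$. This gives a circularly symmetric $\mu^\star$.

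Fix $M$, and consider the amplitude laws of the circularly symmetric, $M$-stationary, maximal inputs. By (17) and the facts above, they form a compact convex set. Since $\ell$ is affine and at most $\ell^\star$, the extreme points of this set are ergodic under the $M$-shift. Suppose that the set has more than one point. By the Krein–Milman theorem, it then contains two distinct ergodic laws $\mu'$ and $\mu''$.

The two resulting processes $\{|y_k|\}$ are ergodic. Their laws differ, because the law of $\{|y_k|\}$ determines that of $\{x_k+w_k\}$, and hence that of $\{x_k\}$. An output block of length $N$ therefore distinguishes $\mu'$ from $\mu''$ with an error probability that vanishes as $N\to\infty$.

Take $m$ consecutive blocks of length $N$, where $M$ divides $N$, and choose $i$ uniformly from $\{0,\dots,m\}$. Transmit one segment of $\mu'$ over the first $i$ blocks and an independent segment of $\mu''$ over the rest. For each $i$, superadditivity and (17) give $L_{mN}\ge mN\ell^\star-2B$. By (16) and (18),
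$$
I(i;\mathbf y)\le2B.
$$
However, $I(i;\mathbf y)\to\log(m+1)$ as $N\to\infty$, which is a contradiction for large $m$. The set therefore consists of $\mu^\star$ alone, and $\mu^\star$ is ergodic under the $M$-shift.

It remains to exclude inputs that are not circularly symmetric. Let $x$ be $M$-stationary and maximal, and let $\tilde x$ be its phase-randomized version, with output $\tilde y$. Randomization increases $L_n$ by $h(\tilde{\mathbf y})-h(\mathbf y)=\mathcal D(P_{\mathbf y}\|P_{\tilde{\mathbf y}})$. So $\tilde x$ is maximal and has law $\mu^\star$. By (16) and (17), this divergence is at most $B$ on every window. Hence the law of the whole process $y$ is absolutely continuous with respect to that of $\tilde y$. Both laws are $M$-stationary and the second is ergodic, so they are equal.

Gaussian deconvolution now shows that $\{x_ke^{j\phi_k}\}$ has law $\mu^\star$. Assign independent uniform phases to zero symbols. For every nonzero integer vector $\mathbf m$ and every bounded function $a$ of the amplitudes,
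$$
\mathbb E\big[a(\mathbf R)e^{j\mathbf m\cdot\boldsymbol\Theta}\big]\;\mathbb E\big[e^{j\mathbf m\cdot\boldsymbol\phi}\big]=0.
$$
When $\sum_km_k=0$, the second factor is a Gaussian characteristic function, so the first factor vanishes. It follows that $\{x_ke^{j\theta}\}$ has law $\mu^\star$ when $\theta$ is a single independent uniform phase. An ergodic law is not a nontrivial mixture of invariant laws. Hence $\{x_ke^{j\theta}\}$ has law $\mu^\star$ for almost every fixed $\theta$, and so does $x$. This proves (a).

### C. Discreteness

Let $\mathcal M$ be the set of convolutions of $g$ with probability measures on the circle, and let $\mathcal P$ be the set of normalized products of two elements of $\mathcal M$. Both sets are compact in $C^4$, and every $p\in\mathcal P$ satisfies $p\ge\kappa^{-3}$. For a probability measure $\Pi$ on $\mathcal P$, put
$$
J_\Pi(t)=\int I_{\phi\sim p}(\phi;\,te^{j\phi}+w)\,\Pi(dp).
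$$
For a fixed input, the density of $\phi_k$ given the other outputs is a normalized product of a forward and a backward message, so it lies in $\mathcal P$. By the chain rule, $\tilde J(\mathbf r)$ as a function of $r_k$ is a constant plus $J_\Pi(r_k)$, where $\Pi$ depends only on the other amplitudes.

*Lemma 6:* Every $J_\Pi$ is real-analytic on $(0,\infty)$. It does not coincide there with an entire function that is $O(e^{c|t|^2})$ for some $c$.

*Proof:* See Appendix B. ∎

We next derive an approximate optimality condition for $\mu^\star$. By semicontinuity, $L_n$ has a circularly symmetric maximizer $\mathbf x'$ among all block inputs, with $\mathbb E\|\mathbf x'\|^2\le nP_\beta$. Let $V_n$ be the maximum and $q_n$ the output density. For $\mathbf r\in\mathbb R^n$, define
$$
\begin{aligned}
H_n(\mathbf r)&=V_n+\beta\|\mathbf r\|^2-\mathcal D(P_{\mathbf y|\mathbf x=\mathbf r}\|q_n)\\
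&=\text{const}+\beta\|\mathbf r\|^2+\tilde J(\mathbf r)+U(\mathbf r),
\end{aligned}\tag{19}
$$
where $U(\mathbf r)=\mathbb E\log q_n(\mathbf r+\mathbf w)$. Mixing a vanishing point mass at $\mathbf r$ into $\mathbf x'$ gives the Kuhn–Tucker inequality $H_n\ge0$. By duality, (16) and (17),
$$
\mathbb E_{\mu^\star}H_n(\mathbf R)\le V_n-L_n(\mu^\star)\le B. \tag{20}
$$

We now show that (20) forces most partial derivatives of $H_n$ to be small. Let $\boldsymbol\eta(\mathbf y)$ be the gradient of $\log q_n$ with respect to $\operatorname{Re}\mathbf y$. It equals $2\operatorname{Re}\mathbb E[\mathbf x'-\mathbf y\,|\,\mathbf x'+\mathbf w=\mathbf y]$. The posterior reweights the law of $\mathbf x'$ by a decreasing function of $\|\mathbf x'-\mathbf y\|$, so it can only decrease the mean of $\|\mathbf x'-\mathbf y\|^2$. Therefore $\|\boldsymbol\eta(\mathbf y)\|^2\le4(\|\mathbf y\|^2+nP_\beta)$ (compare [15]). With $a_k(\mathbf r)^2=\mathbb E\,\eta_k(\mathbf r+\mathbf w)^2$, we get
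$$
\sum_ka_k(\mathbf r)^2\le\rho(\mathbf r)^2:=4\big(\|\mathbf r\|^2+n+nP_\beta\big). \tag{21}
$$

The Gaussian shift formula reads
$$
\nabla U(\mathbf r+\mathbf z)=\mathbb E\big[\boldsymbol\eta(\mathbf r+\mathbf w)\,e^{2\mathbf z\cdot\operatorname{Re}\mathbf w-\mathbf z\cdot\mathbf z}\big].
$$
By Cauchy–Schwarz, it has two consequences. First, $\partial_kU$ extends to an entire function of its $k$th argument $t$, with
$$
|\partial_kU|\le a_k(\mathbf r)\,e^{|t-r_k|^2},\qquad t\in\mathbb C. \tag{22}
$$
Second, for real $\mathbf z$ with $\|\mathbf z\|\le1$,
$$
\|\nabla U(\mathbf r+\mathbf z)-\nabla U(\mathbf r)\|\le\rho(\mathbf r)\big(e^{2\|\mathbf z\|^2}-1\big)^{1/2}\le3\rho(\mathbf r)\|\mathbf z\|.
$$

For the term $\tilde J$, let $\boldsymbol\phi'$ be an independent copy of $\boldsymbol\phi$, and put $d_k=e^{j\phi_k}-e^{j\phi_k'}$. Then
$$
\tilde J(\mathbf r)=-\mathbb E_{\boldsymbol\phi,\mathbf w}\log\mathbb E_{\boldsymbol\phi'}\exp\Big(-\sum_k\big[r_k^2|d_k|^2+2r_k\operatorname{Re}(w_k^*d_k)\big]\Big).
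$$
Since $|d_k|\le2$, the function $\tilde J(\mathbf r)-4\|\mathbf r\|^2$ is concave. Combining these bounds, for $\|\mathbf z\|\le1$ we have
$$
0\le H_n(\mathbf r+\mathbf z)\le H_n(\mathbf r)+\mathbf z\cdot\nabla H_n(\mathbf r)+(2\rho(\mathbf r)+5)\|\mathbf z\|^2.
$$
Choose $\mathbf z$ of length $n^{-1/4}$, opposite to the gradient. By (20) and (21), $\mathbb E_{\mu^\star}\|\nabla H_n(\mathbf R)\|=O(n^{1/4})$. Hence $\frac1n\sum_k\mathbb E|\partial_kH_n(\mathbf R)|=O(n^{-1/4})$. By Markov's inequality, there are indices $k_n$ such that
$$
\mathbb E|\partial_{k_n}H_n(\mathbf R)|\to0,\qquad\sup_n\mathbb E\,a_{k_n}(\mathbf R)^2<\infty. \tag{23}
$$

By stationarity, we may shift the window so that $k_n$ becomes time $0$. Fix $(R_k)_{k\ne0}$, and let $\nu$ be the conditional law of $R_0$. Write $u_n(t)$ and $\alpha_n(t)$ for $\partial_{k_n}H_n$ and $a_{k_n}$ at $R_0=t$. By (23), along a fixed subsequence, $\int|u_n|\,d\nu\to0$ almost surely. By Fatou's lemma, almost surely $\int\alpha_n^2\,d\nu$ is bounded along a further subsequence, which may depend on the fixed amplitudes. Along it there are bounded points $t_n$ for which $\alpha_n(t_n)$ is bounded.

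By (19),
$$
u_n(t)=2\beta t+J_{\Pi_n}'(t)+E_n(t),
$$
where $E_n$ is entire and, by (22), bounded by $ce^{2|t|^2}$ with $c$ independent of $n$. Along another subsequence, $E_n$ converges to an entire function $E$ with the same bound, and $\Pi_n$ converges weakly to some $\Pi$. By the I-MMSE relation, $J_\Pi'(t)$ is $2t$ times the $\Pi$-average of a mean-square error that is continuous in $p$. Thus $u_n$ converges pointwise to
$$
u(t)=2\beta t+J_\Pi'(t)+E(t),
$$
and Fatou's lemma gives $\int|u|\,d\nu=0$. By Lemma 6, $u$ is analytic on $(0,\infty)$ and not identically zero. Its zeros therefore have no accumulation point there. This proves (b).

### D. Dependence of the Amplitudes

Suppose that the amplitudes form independent blocks. By stationarity, past and future are then independent at every cut, so the amplitudes are iid with some law $\nu$. We construct an input with $\ell>\ell^\star$, which contradicts (16).

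Suppose first that $\nu$ is a point mass. Replace each amplitude, independently with probability $\delta$, by a large value $t$. Let $q$ and $q_t$ be the single-symbol output densities for the two amplitudes, and let $\bar q=(1-\delta)q+\delta q_t$. Each replacement raises $\tilde J$ by at most $\log(1+t^2)$. Hence $\ell$ grows by at least
$$
\delta\big[\mathcal D(q_t\|\bar q)+h(q_t)-h(q)-\log(1+t^2)-\beta t^2\big].
$$
We have $\liminf_{\delta\to0}\mathcal D(q_t\|\bar q)\ge\mathcal D(q_t\|q)$, which is $t^2(1+o(1))$ as $t\to\infty$. Since $\beta<1$, the gain is positive for large $t$ and small $\delta$.

Otherwise, choose $r^*$ with $0<\nu(r^*,\infty)<1$, and put $a(r)=\mathbb 1\{r>r^*\}-\nu(r^*,\infty)$. Draw the pairs $(R_{2i-1},R_{2i})$ independently from
$$
\big(1+\delta a(r)a(r')\big)\,\nu(dr)\,\nu(dr').
$$
The marginals are unchanged, and $h(\mathbf y)$ falls by at most $I(R_1;R_2)\le\delta^2$ per pair.

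To find the effect on $\tilde J$, note that raising the energy of a symbol is equivalent to adding an observation of its phase with independent noise. For $r_1<r_1'$ and $r_2<r_2'$ at times $k$ and $k+1$, let $z_1,z_2$ be the added observations. With all other amplitudes fixed,
$$
\tilde J(r_1',r_2')-\tilde J(r_1,r_2')-\tilde J(r_1',r_2)+\tilde J(r_1,r_2)=-I(z_1;z_2|\mathbf y). \tag{24}
$$
Given the outputs outside the pair, the density of $(\phi_k,\phi_{k+1})$ is proportional to $f_1(\phi_k)g(\phi_{k+1}-\phi_k)f_2(\phi_{k+1})$, with $f_1,f_2\in\mathcal M$. Conditioning on $y_k$ and $y_{k+1}$ multiplies it by positive functions of one variable each. Since $g(\phi'-\phi)$ is not a product, the two phases remain dependent. By Gaussian deconvolution, so do $z_1$ and $z_2$. By continuity and compactness of $\mathcal M$, (24) is at most $-c(r_1,r_1',r_2,r_2')<0$, uniformly in $n$ and in the other amplitudes.

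Now change the laws of the pairs one at a time. Each change adds $\delta\,\mathbb E[a(R_k)a(R_{k+1})\tilde J]$ to $\mathbb E\tilde J$. This is a positive multiple of an average of (24) over $r_1,r_2\le r^*<r_1',r_2'$. It is therefore at most $-c'\delta$ for a fixed $c'>0$. The net gain per pair is at least $c'\delta-\delta^2$, which is positive for small $\delta$. This proves (c) and completes the proof of Theorem 5. ∎

## VI. Numerical Results

The gaps in Theorems 2 and 4 can be evaluated without simulation. For Wiener noise, $\Lambda(1)=\operatorname{arsinh}(\sigma/\sqrt2)$. Table I lists both gaps, rounded up. Its first two rows are the cases simulated in [6].

**Table I.** Guaranteed distance, in bits, between $C(P)$ and $\log(1+P)-\Phi_{\rm W}(\sigma^2P)$.

| $\sigma^2$ [rad²] | Theorem 2, every SNR | Theorem 4, SNR ≥ 10 dB |
|---|---|---|
| $10^{-2}$ | 0.102 | 0.096 |
| $10^{-3}$ | 0.033 | 0.0096 |
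| $10^{-4}$ | 0.011 | 0.00096 |

For a phase-locked oscillator with a stationary Gaussian phase error, $\Lambda(1)\le\int S$, which is the variance of that error. With a root-mean-square error of $2^\circ$, the two bounds of Theorem 2 are within $0.002$ bit of each other at every SNR, whatever the shape of the spectrum.

## VII. Conclusion

At every SNR, the Wiener phase-noise channel has a unique stationary capacity-achieving input. It is circularly symmetric, and its amplitudes are dependent and conditionally discrete. A smooth hidden Markov input nevertheless comes within $6\sigma^2(1+1/\mathsf{SNR})$ nats of capacity. The same construction is within $\Lambda(1)$ of capacity for every spectrum in the model (1). We have not determined whether the unconditional law of an optimal amplitude is discrete, and Theorem 5 has been proved only for Wiener noise.

## Appendix A: Proof of Theorem 4

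### A. The Eigenvalue Problem

Put $\gamma=\sigma^2P$. Let $G$ denote both the $\mathcal N(0,\sigma^2)$ density and convolution with it. For a unit vector $f\in L^2(\mathbb R)$, write $\langle u\rangle=\int u(z)|f(z)|^2dz$ and $\langle G\rangle=(f,Gf)\in(0,1]$.

Let $u_b(z)=b+Pz^2$. The operator $T=u_b^{-1/2}Gu_b^{-1/2}$ is Hilbert–Schmidt and has a positive kernel. Its largest eigenvalue $1/\omega(b)$ is therefore simple and differentiable in $b$, and it has a positive eigenfunction. Moreover,
$$
\omega(b)=\min_f\frac{b+P\langle z^2\rangle}{\langle G\rangle}. \tag{25}
$$
Since $Z_n(b,P)=(u_b^{-1/2}G,\;T^{n-1}u_b^{-1/2})$, with both vectors positive and square-integrable, we have $\frac1n\log Z_n\to-\log\omega(b)$.

The concave function $1-b+\log\omega(b)$ tends to $-\infty$ as $b\to\infty$. It does so as $b\to0$ too, as the test function $f\propto u_b^{-1}\mathbb 1_{[-1,1]}$ shows. Hence $\Phi_n(P)$ converges to its maximum.

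By (25) and $\log t\le t-1$, for all $b$ and $f$,
$$
1-b+\log\omega(b)\le P\langle z^2\rangle-\log\langle G\rangle. \tag{26}
$$
At the maximizing $b$, the minimizer of (25) satisfies $1=(\log\omega)'=1/(b+P\langle z^2\rangle)$. Thus $b\le1$, and equality holds in (26). A Fourier transform and a scaling by $\sigma$ turn the right-hand side of (26) into the functional in (13). So $\Phi_n(P)\to\Phi_{\rm W}(\gamma)$, and the lower bound in (14) follows from Theorem 2.

From now on, $b$ is this maximizer and $\omega=\omega(b)$. A Gaussian $f$ in (25) gives
$$
\omega\le a\Big(b+\frac{\gamma}{4(a^2-1)}\Big)\quad\text{for every }a>1.
$$
Choose $a$ with $4b(a-1)(a^2-1)=\gamma$. Then $b\le\omega\le ba^2$, and therefore
$$
(\omega-b)\log(\omega/b)\le2b(a^2-1)(a-1)=\gamma/2. \tag{27}
$$

### B. A Sharper Auxiliary Output Distribution

Let $c=P/(1+P)$ and $t_k=\min\{\psi_k^2,c\}$. We use the output density
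$$
q(\mathbf y)=\frac{\mathbb E_{\boldsymbol\psi}\exp\sum_k\big[t_k-\big(\tfrac b{1+P}+t_k\big)|y_k|^2\big]}{(\pi(1+P))^n\tilde Z_n},\qquad
\tilde Z_n=\mathbb E\prod_k\frac{e^{t_k}}{b+(1+P)t_k}.
$$
The function $-\log q$ is concave in $|\mathbf y|^2$. Jensen's inequality and $t_k\le\psi_k^2$ give
$$
\mathbb E[-\log q(\mathbf y)\,|\,\mathbf x]\le n\log\big(\pi(1+P)\big)+\log\tilde Z_n+\frac b{1+P}\sum_k(s_k+1)+F(\mathbf s).
$$
By (4) and the last part of Lemma 1,
$$
\tfrac1nI(\mathbf x;\mathbf y)\le\log(1+P)+b-1+\tfrac1n\log\tilde Z_n+\sigma^2/2. \tag{28}
$$

Let $K=e/c$ and $V(z)=Pz^2/(1+Kz^2)$. For $t=\min\{z^2,c\}$, using $b\le1$ and $c\le1$,
$$
(b+(1+P)t)e^{-t}\ge b+P\int_0^te^{-v}\Big(1-\frac vc\Big)dv\ge b+Pte^{-t/c}\ge b+V(z).
$$
Hence $\tilde Z_n\le\mathbb E\prod_k(b+V(\psi_k))^{-1}$. The paths with $|\psi_n|>n^2$ contribute at most $2b^{-n}e^{-n^3/(2\sigma^2)}$ to this expectation. Bounding the rest by Cauchy–Schwarz, we obtain
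$$
\limsup_n\tfrac1n\log\tilde Z_n\le\log\|\tilde T\|,\qquad\tilde T=(b+V)^{-1/2}G\,(b+V)^{-1/2}. \tag{29}
$$

### C. Comparison of the Eigenvalues

Restrict $\tilde T$ to a bounded interval, and let $1/\tilde\omega$ be its largest eigenvalue. We claim that
$$
\log(\omega/\tilde\omega)\le2K\sigma^2. \tag{30}
$$
We may assume that $\tilde\omega<\omega$. Let $f\ge0$ be the unit vector, supported on the interval, that satisfies $\tilde\omega Gf=(b+V)f$ there. Put $v=\langle V\rangle$ and $\tau=\tilde\omega-b$. Then $\tilde\omega\langle G\rangle=b+v$, so $0\le v\le\tau$.

If $K\tau>P/2$, then (27) gives $\log(\omega/\tilde\omega)\le\log(\omega/b)\le\gamma/(2\tau)\le K\sigma^2$.

Suppose instead that $K\tau\le P/2$. Multiply the eigenvalue equation by $z^2f$, integrate and symmetrize. This gives
$$
\begin{aligned}
\langle z^2(b+V)\rangle&=\tilde\omega\,(zf,G(zf))+\frac{\tilde\omega}2\iint(z-z')^2G(z-z')f(z)f(z')\,dz\,dz'\\
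&\le\tilde\omega\langle z^2\rangle+\frac{\sigma^2}2(b+v).
\end{aligned}
$$
Here we used that the Fourier transform of $z^2G(z)$ is $\sigma^2(1-\sigma^2\xi^2)\hat G(\xi)\le\sigma^2\hat G(\xi)$.

Let $d=P\langle z^2\rangle-v=K\langle z^2V\rangle$. The last inequality becomes
$$
d\le\frac{K\tau}P(v+d)+\frac{K\sigma^2}2(b+v).
$$
By (27), $\frac{\tau v}{b+v}\le\frac{\tau^2}{b+\tau}\le\tau\log(1+\frac\tau b)\le\frac\gamma2$. Hence $d/(b+v)\le2K\sigma^2$. Using $f$ in (25) gives $\omega\le\tilde\omega\,(1+\frac d{b+v})$, which proves (30).

As the interval grows, $1/\tilde\omega\to\|\tilde T\|$. Combining (28)–(30), we obtain
$$
C(P)\le\log(1+P)-\Phi_{\rm W}(\gamma)+\Big[2e\Big(1+\frac1P\Big)+\frac12\Big]\sigma^2,
$$
which implies (14).

### D. The Two Limits

A Gaussian $|\varphi|^2$ of variance $\sqrt{\gamma/2}$ gives $\Phi_{\rm W}(\gamma)\le\sqrt{\gamma/2}$. For the reverse bound, let $W(\xi)=\operatorname{sgn}(\xi)(1-e^{-\xi^2/2})^{1/2}$, which satisfies $W'\ge(1-W^2)/\sqrt2$. The functional in (13) is at least
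$$
\mathcal E=\int\big(\gamma|\varphi'|^2+W^2|\varphi|^2\big)\ge\sqrt\gamma\int W'|\varphi|^2\ge\sqrt{\gamma/2}\,(1-\mathcal E).
$$
Hence $\Phi_{\rm W}(\gamma)\ge\sqrt{\gamma/2}-\gamma/2$.

For large $\gamma$, the inequality $\|\varphi\|_\infty^2\le\|\varphi'\|_2$ gives
$$
\Phi_{\rm W}(\gamma)\ge\min_{a>0}\big\{\gamma a^2-\log(\sqrt{2\pi}\,a)\big\}=\tfrac12\log(e\gamma/\pi).
$$
The function $\varphi=\sqrt a\,e^{-a|\xi|}$ with $a=(2\gamma)^{-1/2}$ attains this value up to $o(1)$. ∎

## Appendix B: Proof of Lemma 6

Let $p\sim\Pi$, and let $\theta$ be an independent uniform phase. Define
$$
Q(z)=\int_0^{2\pi}e^{z\cos(\phi-\theta)}p(\phi)\,\frac{d\phi}{2\pi},\qquad\Psi(z)=\mathbb E\big[Q(z)\log Q(z)\big].
$$
In the strip $|\operatorname{Im}z|<\pi/2$, the real part of $Q$ is positive, so $\Psi$ is analytic there. It is even, and $|\Psi(z)|\le|z|e^{|z|}$ for real $z$.

For the prior $p$, the output density is $\pi^{-1}e^{-|y|^2-t^2}Q(2t|y|)$ with $\theta=\arg y$. It follows that $J_\Pi(t)=2t^2-e^{-t^2}A(t)$, where
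$$
A(t)=\int_0^\infty\Psi(2t\sqrt v)\,e^{-v}dv=\frac1{2t^2}\int_0^\infty\Psi(z)\,e^{-z^2/(4t^2)}z\,dz. \tag{31}
$$
The second form shows that $J_\Pi$ is analytic for $t>0$.

Suppose that $J_\Pi$, and hence $A$, extends to an entire function that is $O(e^{c|t|^2})$. Write $\Psi(z)=\sum_mc_mz^{2m}$ near zero. Expanding the first integral in (31) as $t\downarrow0$ shows that the Taylor coefficient of $t^{2m}$ in $A$ is $4^mm!\,c_m$. Cauchy's estimate on $|t|=\sqrt m$ gives $|c_m|\le c'^{\,m+1}/(2m)!$ for some $c'$. So $\Psi$ extends to an entire function of exponential type. We show that this is impossible.

Let $\mathsf I_m$ denote the modified Bessel functions. Then
$$
Q(z)=\sum_{m\in\mathbb Z}\hat p_me^{jm\theta}\,\mathsf I_{|m|}(z),\qquad\mathbb E\,Q(z)=\mathsf I_0(z),
$$
and $\sum_m(1+m^2)|\hat p_m|$ is bounded on $\mathcal P$. The recurrence $\mathsf I_{m-1}-\mathsf I_{m+1}=2m\,\mathsf I_m/z$ and the bound $|\mathsf I_m(z)|\le e^{|\operatorname{Re}z|}$ give
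$$
|\mathsf I_m(z)-\mathsf I_{m\bmod2}(z)|\le m^2e^{|\operatorname{Re}z|}/|z|.
$$
For $m=0,1$ and $0\le\arg z\le\pi$, the classical expansion [16, Eq. 10.40.5] is
$$
\sqrt{2\pi z}\;\mathsf I_m(z)=e^z\big(1+O(|z|^{-1})\big)+j(-1)^me^{-z}\big(1+O(|z|^{-1})\big), \tag{32}
$$
and its conjugate holds in the lower half-plane. Consequently, uniformly in $p$ and $\theta$, for $\operatorname{Re}z\ge1$,
$$
Q(z)=\frac{e^z}{\sqrt{2\pi z}}\Big(p(\theta)+O\big(e^{-2\operatorname{Re}z}+|z|^{-1/2}\big)\Big).
$$

Since $p\ge\kappa^{-3}$, there is $a\ge2$ such that $Q$ has no zeros in $\operatorname{Re}z\ge a$, and $\log Q(z)=z+O(\log|z|)$ there. By the identity theorem, the entire function $\Psi$ equals $\mathbb E[Q\log Q]$ in this half-plane. Both $\Psi$ and $\mathsf I_0$ are even, so
$$
\Psi(z)=\pm z\,\mathsf I_0(z)+O\big(e^{|\operatorname{Re}z|}|z|^{-1/2}\log|z|\big),\qquad\pm\operatorname{Re}z\ge a. \tag{33}
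$$

Consider the half-strip $|\operatorname{Re}z|\le a+1$, $\operatorname{Im}z\ge1$. By (32) and (33), $\Psi(z)/\sqrt z$ is bounded on its boundary. It grows at most exponentially inside, so it is bounded throughout by the Phragmén–Lindelöf principle.

Put $z=\zeta+2\pi jN$ with integer $N\to\infty$. By Montel's theorem, a subsequence of the functions $\zeta\mapsto\sqrt{2\pi/z}\,\Psi(z)$ converges to an analytic function on the strip $|\operatorname{Re}\zeta|<a+1$. By (32) and (33), the limit equals $e^\zeta+je^{-\zeta}$ for $\operatorname{Re}\zeta>a$, and it equals $-(e^\zeta+je^{-\zeta})$ for $\operatorname{Re}\zeta<-a$. This contradicts the identity theorem. ∎
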